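\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reg}{{\mathrm{reg}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Worst-Case Size of Loss-Agnostic Summaries for Optimal Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park and Lee recently characterized the optimal regret exponent of Bayesian decision problems with $N$ states and finitely many actions. Their argument implies that the likelihood ranking, a statistic with $N!$ values, attains this exponent for all loss functions at once. We study how far the ranking can be compressed. In the worst case it cannot be compressed at all: for every $\alpha\in(0,1]$, there are $N$ distributions for which $N!$ values are needed even to retain a fraction $\alpha$ of every exponent. When the log-likelihood ratios are bounded by $L$, we determine the worst-case number of bits up to constant factors for every fixed $\alpha\in(0,1)$. With $K=(1+L)/(1-\alpha)$, it is of order $K\log(N/K)$ if $N\geq 4K$, and of order $N\min\{\log N,\log\log(16+L/N)\}$ otherwise. In the first regime, the constants are absolute for $\alpha\geq1/4$. Under the same boundedness assumption, we also find the exact worst-case fraction of a multivariate Chernoff information that is captured by $m$ of the distributions.
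\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{rror} exponents measure how quickly independent observations resolve a statistical question. For identifying one of $N$ states, the best exponent is the smallest Chernoff information between two states \cite{cover,kanaya}. For excluding one state, it is the multivariate Chernoff information of all of them \cite{mishra}. Park and Lee \cite{parklee} showed that these are instances of one formula. For any loss function with finitely many actions, the exponent of the optimal Bayes regret is the smallest Chernoff information of a set of states with no common optimal action.

Data must often be reduced before the loss function is known, as when a sensor stores one record for many future users. If every Bayes risk is to be preserved exactly, the record must be a sufficient statistic; see \cite{gyorfi,deheide} for recent treatments. If the regret only has to vanish, the maximum likelihood estimate of the state is enough. Preserving regret exponents lies between these two requirements, and the proof in \cite{parklee} has a notable consequence for it. That proof rests on the bottleneck theorem \cite{edmonds}, which involves only the order of the likelihoods. Hence the likelihood ranking attains the optimal exponent for every loss function simultaneously, although it takes at most $N!$ values whatever the sample size and the alphabet. To our knowledge, whether a smaller record can do the same has not been studied.

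In this paper, we show that $N!$ is exactly the worst-case number of values, even if only an arbitrarily small fixed fraction $\alpha$ of each exponent is to be retained. We then assume that the log-likelihood ratios are bounded by $L$, and determine the order of the worst-case number of bits for all $N$ and $L$ and each fixed $\alpha\in(0,1)$. For large $N$, the answer is $\Theta(1+\alpha(1+L)/(1-\alpha))$ state indices, with absolute constants. Finally, we prove a sharp inequality that tells how much the formula of \cite{parklee} can lose, for a given $L$, when it is restricted to Chernoff informations of at most $m$ states.

The main step of the upper bound describes the plausible states, at every level of plausibility, by relative entropy balls centered at sparse geometric mixtures of the given distributions. The centers are built by the Frank--Wolfe method \cite{frankwolfe}. Related greedy constructions are known for Euclidean enclosing balls \cite{badoiu,agarwal}, Bregman enclosing balls \cite{nock}, and density estimation \cite{libarron}. Two further ingredients are needed to match our lower bound. The cost must be linear in $L$, whereas comparing relative entropy with a squared Euclidean distance loses a factor exponential in $L$. Also, all levels together must cost only a constant times as much as one level in the worst case.

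\paragraph*{Notations}
We write $[M]=\{1,\ldots,M\}$, and $\Delta_S$ for the set of probability mass functions on a finite set $S$. Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is the relative entropy. The relation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$. Implied constants are absolute, except that a subscript $\alpha$ allows them to depend on $\alpha$.

\section{Problem Formulation}
Let $\cH$ be a set of $N\geq2$ states, and let $P=(P_h)_{h\in\cH}$ be distinct distributions on a measurable space $\cX$, with densities $p_h$ with respect to a measure $\mu$. The state $H$ has a prior $\eta$ of full support. Given $H=h$, the observations $X_1,\ldots,X_n$ are i.i.d.\ with law $P_h$.

A loss function is a map $\ell:\cH\times\cA\to\mathbb{R}$, where $\cA$ is any finite set of actions. Following \cite{parklee}, put
\begin{align}
\ell^\reg(h,a)&:=\ell(h,a)-\min_{a'\in\cA}\ell(h,a'),\\
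S_\ell(a)&:=\{h\in\cH:\ell^\reg(h,a)>0\}.
\end{align}
A set of states is \textbf{$\ell$-incompatible} if it meets every $S_\ell(a)$, and $\cT_\ell$ denotes the collection of minimal such sets. We consider only losses with $\cT_\ell\neq\emptyset$, since the others can be solved without data.

A \textbf{summary} with $M$ values is a sequence $\phi=(\phi_n)$ of possibly randomized maps from $\cX^n$ to $[M]$. It may depend on $P$, but not on the loss. With $Y_n=\phi_n(X^n)$, its regret for $\ell$ is
\begin{align}
R_n(\phi,\ell):=\min_{g:[M]\to\cA}\mathbb{E}\left[\ell^\reg(H,g(Y_n))\right].
\end{align}
Let $E(\ell)$ be the optimal regret exponent when all of $X^n$ is available.

\begin{definition}
For $\alpha\in(0,1]$, a summary $\phi$ is \textbf{$\alpha$-sufficient} if, for every loss function $\ell$,
\begin{align}
\liminf_{n\to\infty}-\frac1n\log R_n(\phi,\ell)\geq\alpha E(\ell).
\end{align}
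The least number of values of such a summary is $M_\alpha(P)$.
\end{definition}

For $L>0$, we call $P$ \textbf{$L$-bounded} if $P_h\leq e^LP_{h'}$ for all $h,h'\in\cH$. We study the largest value of $M_\alpha(P)$ and the worst-case description length
\begin{align}
B(N,L,\alpha):=\max_P\log M_\alpha(P),
\end{align}
where $P$ ranges over $L$-bounded families with $N$ states.

\begin{remark}\label{rem:mono}
$B$ is nondecreasing in each argument. For $N$, add distinct mixtures of the $P_h$ as new states, and extend each loss by zero on these states.
\end{remark}

\section{Preliminaries and Previous Results}
\subsection{The Optimal Regret Exponent}
For nonempty $T\subset\cH$, the \textbf{multivariate Chernoff information} is
\begin{align}
C(T):=-\log\inf_{s\in\Delta_T}\int\prod_{h\in T}p_h^{s(h)}\,d\mu, \label{eq:chernoff}
\end{align}
with $0^0=0$. We set $C(\emptyset)=0$.

\begin{theorem}[Park and Lee \cite{parklee}]\label{thm:PL}
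For every loss function $\ell$ with $\cT_\ell\ne\emptyset$, we have $E(\ell)=\min_{T\in\cT_\ell}C(T)>0$.
\end{theorem}

The bottleneck theorem \cite{edmonds}, as applied in \cite{parklee}, states that every $f:\cH\to\mathbb{R}$ satisfies
\begin{align}
\min_{a\in\cA}\max_{h\in S_\ell(a)}f(h)=\max_{T\in\cT_\ell}\min_{h\in T}f(h). \label{eq:bottleneck}
\end{align}

\subsection{Finite Alphabets}
Suppose that $\cX$ is finite and every $P_h$ has full support. Then $C(T)$ is a relative entropy radius \cite[Sec.~II-D]{ji}:
\begin{align}
C(T)=\min_{Q\in\Delta_\cX}\max_{h\in T}D(Q\|P_h). \label{eq:radius}
\end{align}
In particular, $C$ is monotone under inclusion. We also use the method of types \cite[Ch.~11]{cover}. There are at most $(n+1)^{|\cX|}$ types of length $n$. Under $P_h$, the probability of type $Q$ lies between $(n+1)^{-|\cX|}e^{-nD(Q\|P_h)}$ and $e^{-nD(Q\|P_h)}$.

\subsection{An Auxiliary Function}
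Let $\psi(u):=e^{-u}-1+u$. For $u\geq0$,
\begin{align}
\frac{u^2}{2+u}\leq\psi(u)\leq\min\left\{\frac{u^2}{2},\frac{u^2}{1+u}\right\}, \label{eq:psi}
\end{align}
by Taylor's theorem and $\frac{2-u}{2+u}\leq e^{-u}\leq\frac1{1+u}$. For integers $m\geq1$, define
\begin{align}
\gamma_L(m):=1-\frac{m\,\psi(L/m)}{\psi(L)}.
\end{align}
By strict convexity of $\psi$, it increases strictly from $\gamma_L(1)=0$. From \eqref{eq:psi},
\begin{align}
1-\frac{1+L}{m}\leq\gamma_L(m)<\frac{2m}{2m+1+L}. \label{eq:gamma}
\end{align}

\section{Main Results}
Our first result shows that, in the worst case, not even one value of the ranking can be saved. All proofs are in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:factorial}
For every $P$, the likelihood ranking is $1$-sufficient, so $M_1(P)\leq N!$. Conversely, for every $N\geq2$ and $\alpha\in(0,1]$, there is a family $P$ of full support on a finite alphabet with
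\begin{align}
M_\alpha(P)=N!.
\end{align}
\end{theorem}

The first assertion is implicit in the proof of Theorem~\ref{thm:PL}. The families in the second have very large likelihood ratios. The next theorem shows that this is unavoidable for fixed $\alpha<1$, and gives the trade-off.

\begin{theorem}\label{thm:main}
Let $N\geq2$, $L>0$, $\alpha\in(0,1)$, and
\begin{align}
K:=\frac{1+L}{1-\alpha}.
\end{align}
\begin{enumerate}
\item[(a)] If $N\geq4K$, then, for absolute constants $c,c'>0$,
\begin{align}
B(N,L,\alpha)&\geq c\left(\log N+\alpha K\log\frac NK\right), \label{eq:lower}\\
B(N,L,\alpha)&\leq c'\left(\log N+\alpha K\log\frac N{\alpha K}\right). \label{eq:upper}
\end{align}
\item[(b)] If $N<4K$, then
\begin{multline}
B(N,L,\alpha)\\
\asymp_\alpha N\min\left\{\log N,\ \log\log\left(16+\frac LN\right)\right\}.
\end{multline}
\end{enumerate}
\end{theorem}

The bounds in (a) agree up to an absolute factor if also $N\geq K/\alpha$, which is automatic for $\alpha\geq1/4$. Since $K\log(N/K)\geq\log N$ in this regime, both are of order $K\log(N/K)$ for each fixed $\alpha$.

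\subsection{Comparison With Simpler Summaries}
Theorem~\ref{thm:main} and its proof allow two comparisons.
\begin{itemize}
\item \emph{Estimating the state.} For $L$-bounded families on finite alphabets, the maximum likelihood estimate is $\frac1{4(1+L)}$-sufficient; see \eqref{eq:ML}. Polynomially many values do not improve this order in $L$. Indeed, fix $L$, $m$ and $\alpha>\gamma_L(m)$. Lemma~\ref{lem:sparse}, with a large fixed $m'$, shows that at least a constant multiple of $N^m$ values is needed as $N\to\infty$.
\item \emph{Knowing the loss.} If $\ell$ is known in advance, $2^N$ values attain $E(\ell)$, since one can report $S_\ell(a)$ for a Bayes action $a$. On the other hand, \eqref{eq:lower} already holds for a single known loss (Remark~\ref{rem:list}). Thus, for fixed $\alpha<1$, not knowing the loss multiplies the worst-case number of bits by a bounded factor when $L=O(N)$. The factor is unbounded when both $N$ and $L/N$ tend to infinity.
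\end{itemize}

\subsection{Truncating the Exponent Formula}
The family used for \eqref{eq:lower} is hard because small sets of states have much less Chernoff information than large ones. As $N\to\infty$, it is exactly extremal in this respect.

\begin{theorem}\label{thm:jung}
If $P$ is $L$-bounded, then for every nonempty $T\subset\cH$ and every $m\geq1$,
\begin{align}
\max_{U\subset T,\,|U|\leq m}C(U)\geq\gamma_L(m)\,C(T). \label{eq:jung}
\end{align}
For each $L$ and $m$, no larger constant is valid for all $N$.
\end{theorem}

Hence, replacing each $C(T)$ in Theorem~\ref{thm:PL} by the left side of \eqref{eq:jung} retains a fraction $\gamma_L(m)$ of $E(\ell)$, and hypothesis exclusion shows that this is sharp. As $L\to0$, the constant tends to $1-1/m$. This is the dimension-free constant for squared radii in Henk's extension of Jung's theorem \cite{henk}.

\section{Proofs}\label{sec:proof}
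We first turn $M_\alpha(P)$ into a covering number. We then give two constructions for the lower bounds, followed by the upper bounds. Throughout, $\lambda:=1+L$ and $\epsilon:=1-\alpha$, so that $K=\lambda/\epsilon$.

\subsection{Reduction to a Covering Problem}
Let $\cX$ be finite and let every $P_h$ have full support. For $Q\in\Delta_\cX$ and $\cQ\subset\Delta_\cX$, define
\begin{align}
\cH_\tau(Q):=\{h:D(Q\|P_h)\leq\tau\}
\end{align}
and $\cH_\tau(\cQ):=\bigcup_{Q\in\cQ}\cH_\tau(Q)$. Call $\cQ$ an \textbf{$\alpha$-cell} if
\begin{align}
\alpha\,C(\cH_\tau(\cQ))\leq\tau\quad\text{for all }\tau>0. \label{eq:cell}
\end{align}
The next lemma uses the type argument behind Tuncel's description of achievable error exponents \cite{tuncel}.

\begin{lemma}\label{lem:cover}
$M_\alpha(P)$ is the least number of $\alpha$-cells that cover $\Delta_\cX$.
\end{lemma}
\begin{IEEEproof}
Given a cover, report a cell $\cQ$ containing the type of $X^n$. For a loss $\ell$, let $U$ be the union of the sets $\cH_\tau(\cQ)$ over $0<\tau<\alpha E(\ell)$. These sets are nested and finite, so $U$ equals one of them, and \eqref{eq:cell} gives $C(U)<E(\ell)$. By Theorem~\ref{thm:PL}, some action is optimal for all states in $U$. With this action, a state $h$ incurs regret only if the type $Q$ satisfies $D(Q\|P_h)\geq\alpha E(\ell)$. The summary is therefore $\alpha$-sufficient.

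Conversely, take an $\alpha$-sufficient summary with $M$ values. Pass to a subsequence along which
\begin{align}
v_y(h):=\lim-\frac1n\log\Pr(Y_n=y\mid H=h)\in[0,\infty]
\end{align}
exists for all $y$ and $h$. Let $\cQ_y$ be the set of $Q$ with $v_y(h)\leq D(Q\|P_h)$ for all $h$.

Given $Q$, choose types $Q_n\to Q$. Conditioned on type $Q_n$, the law of $Y_n$ does not depend on the state, and some value has probability at least $1/M$. One value $y$ has this property infinitely often along the subsequence, and then $Q\in\cQ_y$. Thus the sets $\cQ_y$ cover $\Delta_\cX$.

Let $T=\cH_\tau(\cQ_y)$, so that $v_y\leq\tau$ on $T$. If $|T|\leq1$, then $C(T)=0$. Otherwise, take $\cA=T$ and $\ell(h,a)=\mathbbm{1}(h=a)$. Then $E(\ell)=C(T)$ and
\begin{align}
R_n(\phi,\ell)\geq\min_{h\in T}\eta(h)\Pr(Y_n=y\mid H=h). \label{eq:onevalue}
\end{align}
Hence $\alpha C(T)\leq\tau$, and $\cQ_y$ is an $\alpha$-cell.
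\end{IEEEproof}

\subsection{Two Constructions}
The first construction has $J$ widely separated levels of likelihood. It forces the summary to record much of the assignment of states to levels.

\begin{lemma}\label{lem:layers}
Let $N=Jb$ with integers $J\geq2$ and $b\geq1$, and let $\alpha\in(0,1]$. There is an $N(4J/\alpha)^J$-bounded family of full support on a finite alphabet with
\begin{align}
M_\alpha(P)\geq\frac{N!}{(b!)^J}\binom{2b-1}{b}^{-(J-1)}\geq\left(\frac J{11}\right)^N.
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\cX$ be the set of maps $x:\cH\to[J]$ that take each value $b$ times. Put $\Gamma=\log|\cX|\leq N\log J$ and $\rho=4J/\alpha$. Let $w_1=0$ and $w_j=\Gamma\rho^{j-1}$ for $j\geq2$, and define
\begin{align}
P_h(x)=e^{-w_{x(h)}}/Z.
\end{align}
By symmetry, the normalizer $Z$ does not depend on $h$, and $0\leq\log Z\leq\Gamma$. The distributions are distinct, and their log-likelihood ratios are at most $w_J\leq N\rho^J$.

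For $j\in[J-1]$, put $\tau_j=2\Gamma\rho^{j-1}$. The point mass $\delta_x$ has $D(\delta_x\|P_h)=w_{x(h)}+\log Z$, so
\begin{align}
x^{-1}([j])\subset\cH_{\tau_j}(\delta_x). \label{eq:fibers}
\end{align}
Suppose that $|T|=(j+1)b$. Every $x\in\cX$ exceeds $j$ on at least $b$ elements of $T$. Uniform weights in \eqref{eq:chernoff} therefore give
\begin{align}
C(T)\geq\frac{w_{j+1}}{J}-\Gamma\geq\frac{3\Gamma\rho^{j-1}}{\alpha}>\frac{\tau_j}{\alpha}.
\end{align}
Thus every $\alpha$-cell $\cQ$ has $|\cH_{\tau_j}(\cQ)|\leq(j+1)b-1$.

We now count the point masses $\delta_x\in\cQ$. Once $x^{-1}([j-1])$ is chosen, \eqref{eq:fibers} leaves at most $2b-1$ candidates for the $b$ elements of $x^{-1}(j)$. The set $x^{-1}(J)$ is determined by the others. So $\cQ$ contains at most $\binom{2b-1}{b}^{J-1}$ of the $N!/(b!)^J$ point masses, and Lemma~\ref{lem:cover} gives the first inequality. The second follows from $N!\geq(N/e)^N$, $b!\leq b^b$, $\binom{2b-1}{b}\leq4^b$ and $4e<11$.
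\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:factorial}]
Let $\phi_n$ rank the likelihoods $f_h=\prod_{i=1}^np_h(x_i)$, with ties broken in a fixed order. The ranking determines an action that minimizes $\max_{h\in S_\ell(a)}f_h$. Let $\bar\ell$ be the largest value of $\ell^\reg$. By \eqref{eq:bottleneck},
\begin{align}
R_n(\phi,\ell)&\leq\bar\ell\int\max_{T\in\cT_\ell}\min_{h\in T}f_h\,d\mu^{\otimes n}\nonumber\\
&\leq\bar\ell\sum_{T\in\cT_\ell}e^{-nC(T)},
\end{align}
because a minimum is at most any weighted geometric mean. So $\phi$ is $1$-sufficient. The converse is Lemma~\ref{lem:layers} with $b=1$.
\end{IEEEproof}

In the second construction, each state makes one symbol unlikely. Let $\cX=\cH$ and
\begin{align}
P_h(x)=\frac{e^{-L\mathbbm{1}(x=h)}}{Z},\qquad Z=N-1+e^{-L}. \label{eq:example}
\end{align}
This family is $L$-bounded. By convexity and symmetry, uniform weights are optimal in \eqref{eq:chernoff}. Every set of $m$ states thus has Chernoff information
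\begin{align}
C_m&=-\log\frac{N-m+me^{-L/m}}{Z}\nonumber\\
&=-\log\left(1-\frac{\psi(L)\gamma_L(m)}{Z}\right). \label{eq:Cm}
\end{align}

\begin{lemma}\label{lem:sparse}
If $1\leq m<m'\leq N$ and $\gamma_L(m)<\alpha\gamma_L(m')$, then the family \eqref{eq:example} has $M_\alpha(P)\geq(N/(m'-1))^m$.
\end{lemma}
\begin{IEEEproof}
The function $-\log(1-u)$ is increasing and convex, and it vanishes at $0$. Hence $C_m<\alpha C_{m'}$ by \eqref{eq:Cm}. Fix $\tau$ strictly between these two numbers. By \eqref{eq:radius}, every set of $m$ states lies in $\cH_\tau(Q)$ for some $Q$. By \eqref{eq:cell}, every $\alpha$-cell has $|\cH_\tau(\cQ)|\leq m'-1$. A cover therefore needs at least $\binom Nm/\binom{m'-1}{m}\geq(N/(m'-1))^m$ cells.
\end{IEEEproof}

\begin{remark}\label{rem:list}
The same bound holds if the summary only has to serve list hypothesis testing \cite{list} with list size $m'-1$, whose exponent is $C_{m'}$. Indeed, \eqref{eq:onevalue} holds for this loss whenever $|T|\geq m'$. So the sets $\cQ_y$ in the proof of Lemma~\ref{lem:cover} still satisfy $|\cH_\tau(\cQ_y)|\leq m'-1$.
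\end{remark}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Write $B=B(N,L,\alpha)$. Lemma~\ref{lem:sparse} with $(m,m')=(1,2)$ gives $B\geq\log N$.

For (a), let $m=\lfloor\alpha K/6\rfloor$ and $m'=\lceil2K\rceil\leq N$. If $m\geq1$, then \eqref{eq:gamma} gives
\begin{align}
\gamma_L(m)<\frac{\alpha}{1+2\epsilon}\leq\alpha\left(1-\frac\epsilon2\right)\leq\alpha\gamma_L(m').
\end{align}
Hence
\begin{align}
B\geq m\log\frac N{2K}\geq\frac m2\log\frac NK,
\end{align}
which also holds for $m=0$. Together with $m\geq\alpha K/6-1$ and $B\geq\log N$, this proves \eqref{eq:lower}.

For (b), we first show that $N=O_\alpha(B)$. If $N<8/\epsilon$, this follows from $B\geq\log2$. Otherwise, decrease $L$ to $\epsilon N/4-1\geq1$, and apply \eqref{eq:lower} and Remark~\ref{rem:mono}.

Now put $G=\log(16+L/N)$ and $J=\min\{N,\lfloor\sqrt G\rfloor\}$. The preceding bound suffices if $J$ is below a constant depending on $\alpha$. We may thus assume that $J\geq121$ and $\log(4J/\alpha)\leq J/2$. Then
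\begin{align}
(4J/\alpha)^J\leq e^{G/2}\leq e^G-16=L/N.
\end{align}
Lemma~\ref{lem:layers} with $J\lfloor N/J\rfloor\geq N/2$ states and Remark~\ref{rem:mono} give
\begin{align}
B\geq\frac N2\log\frac J{11}\geq\frac N{12}\min\{\log N,\log G\}.
\end{align}
\end{IEEEproof}

\subsection{A Summary Built From Sparse Centers}
It suffices to prove the upper bounds for finite alphabets with full support. To see this, fix a state $h_*$ and quantize every $\log(p_h/p_{h_*})\in[-L,L]$ to precision $\delta$, discarding null symbols. The quantized family is $L$-bounded. Its likelihood ratios with respect to $h_*$ are within a factor $e^{\pm\delta}$ of the original ones, so each $C(T)$ changes by at most $\delta$. Let $\alpha'=\alpha+\alpha\epsilon/2$. For small $\delta$, an $\alpha'$-sufficient summary of the quantized data is $\alpha$-sufficient for $P$. Replacing $\alpha$ by $\alpha'$ multiplies
\begin{align}
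k:=\alpha K
\end{align}
by at most $3$, which affects only the constants below.

A \textbf{center} is a distribution $V\propto\prod_hP_h^{s(h)}$ with $s\in\Delta_\cH$. The following lemma controls one update of a center. It rests on a comparison of R\'enyi divergence with relative entropy, of the kind used in \cite{haussler}.

\begin{lemma}\label{lem:step}
Let $V$ be a center, $h\in\cH$, $t\in(0,1]$ and $V'\propto V^{1-t}P_h^t$. Then, for every $Q\in\Delta_\cX$,
\begin{multline}
D(Q\|V')\leq(1-t)D(Q\|V)+tD(Q\|P_h)\\
-t(1-\lambda t)D(V\|P_h).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Put $u=\log(V/P_h)$. The unnormalized product defining $V$ lies between $e^{-L}P_h$ and $e^LP_h$, so $u\leq2L$. On this range,
\begin{align}
\psi(tu)\leq\lambda t^2\psi(u).
\end{align}
This follows from the power series of $\psi$ for $u\leq0$, and from \eqref{eq:psi} for $0\leq u\leq2L$. Since $\mathbb{E}_V[e^{-u}]=1$, we have $\mathbb{E}_V[\psi(u)]=\mathbb{E}_V[u]=D(V\|P_h)$. Therefore
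\begin{align}
\log\mathbb{E}_V[e^{-tu}]&\leq\mathbb{E}_V[\psi(tu)-tu]\nonumber\\
&\leq-t(1-\lambda t)D(V\|P_h).
\end{align}
The left side equals $D(Q\|V')-(1-t)D(Q\|V)-tD(Q\|P_h)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
We assign a description to each $Q\in\Delta_\cX$ so that the distributions sharing a description form an $\alpha$-cell. Write $d_h=D(Q\|P_h)$.

A \emph{scale} is a number $\sigma\in\{2^j:j\in\mathbb{Z}\}$. A state $h$ \emph{violates} $(V,\sigma)$ if
\begin{align}
d_h\leq\sigma\quad\text{and}\quad\alpha D(V\|P_h)>\max\{d_h,\sigma/2\}. \label{eq:violate}
\end{align}
If no state does, $V$ is \emph{valid} at $\sigma$. In that case, $\cH_\tau(Q)\subset\cH_{\tau/\alpha}(V)$ for all $\tau\in(\sigma/2,\sigma]$. By \eqref{eq:radius}, condition \eqref{eq:cell} thus holds on this interval whenever the description determines a valid center at $\sigma$.

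\emph{1) Initialization.}
Let $h_0$ minimize $d_h$. Lemma~\ref{lem:step} with $V=P_{h_0}$ and $t=1/(2\lambda)$, together with $D(Q\|V')\geq0$, gives
\begin{align}
D(P_{h_0}\|P_h)\leq4\lambda d_h\quad\text{for all }h. \label{eq:ML}
\end{align}
If $P_{h_0}$ is valid at every scale, the description is just $h_0$. By \eqref{eq:ML}, this is always the case when $\alpha\leq1/(4\lambda)$.

Otherwise, note that any violator $h$ of $(P_{h_0},\sigma)$ satisfies
\begin{align}
\frac{D(P_{h_0}\|P_h)}{4\lambda}\leq\sigma<2\alpha D(P_{h_0}\|P_h).
\end{align}
So there is a least scale $\sigma_0$ with a violator, and $d_{h_0}\leq\sigma_0$. Since $\alpha\lambda\leq k$, the pair $(h_0,\sigma_0)$ takes at most $N^2\log_2(2+16k)$ values as $Q$ varies. We include it in the description. This settles all scales below $\sigma_0$.

\emph{2) The remaining scales.}
Start from $(V,\sigma)=(P_{h_0},\sigma_0)$, and let $\xi=D(Q\|V)/\sigma$ for the current pair. We proceed in phases $r=0,1,\ldots$, and ensure that $\xi\leq2^{-r}$ throughout phase $r$. Put
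\begin{align}
z_r=\alpha2^{-r}+\epsilon/2,\qquad W_r=4\lambda/z_r\geq4.
\end{align}
In phase $r$, repeatedly apply the first rule that fits.
\begin{enumerate}
\item[(i)] If $V$ is valid at $\sigma$, assign $V$ to this scale, double $\sigma$, and end the phase.
\item[(ii)] If $\xi\leq2^{-r-1}$, end the phase.
\item[(iii)] Pick a violator $h$ and replace $V$ by $V'\propto V^{1-t}P_h^t$, where $t=1/(W_r+i)$ in the $i$th update of the phase.
\end{enumerate}
If a phase starts at $V_0$ and picks $h_1,\ldots,h_i$, its last center is proportional to
\begin{align}
\left(V_0^{W_r}P_{h_1}\cdots P_{h_i}\right)^{1/(W_r+i)}.
\end{align}
A phase is therefore described by the multiset of picked states and one bit that tells how it ended.

\emph{3) The number of updates.}
Let $z=\alpha\xi+\epsilon/2$. For a violator $h$, put $\beta=\max\{d_h,\sigma/2\}/\sigma\in[1/2,1]$. For any $0<t\leq1/\lambda$, Lemma~\ref{lem:step} and \eqref{eq:violate} show that the updated value $\xi'$ satisfies
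\begin{align}
\alpha\xi'&\leq(1-t)\alpha\xi+t\alpha\beta-t(1-\lambda t)\beta\nonumber\\
&\leq(1-t)\alpha\xi-t\epsilon/2+\lambda t^2. \label{eq:progress}
\end{align}
Equivalently, $z'\leq(1-t)z+\lambda t^2$. Under rule (iii), we have $z>z_r/2$ and $\lambda t\leq z_r/4$, so
\begin{align}
z'\leq(1-t/2)z. \label{eq:contract}
\end{align}
Updates thus decrease $\xi$. Since rule (i) halves $\xi$, the invariant $\xi\leq2^{-r}$ is maintained.

By \eqref{eq:contract} and $(1-t/2)^2\leq1/(1+t)$, just before the $i$th update we have
\begin{align}
\frac{z_r^2}{4}<z^2\leq z_r^2\,\frac{W_r+1}{W_r+i}.
\end{align}
Hence $W_r+i\leq5W_r$, and each update lowers $z$ by at least $z_r/(20W_r)=z_r^2/(80\lambda)$. As $\epsilon/2\leq z\leq z_r$, the number of updates in phase $r$ is at most
\begin{align}
\frac{80\lambda\alpha2^{-r}}{z_r^2}=160K\frac{\nu2^{-r}}{(1+\nu2^{-r})^2},\qquad\nu:=\frac{2\alpha}{\epsilon}.
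\end{align}
If $\nu\geq1$, then $K\leq3k$. If $\nu<1$, then $K\nu\leq3k$. In both cases the number of updates is at most
\begin{align}
k_r:=480\,k\,2^{-|r-r_0|},\qquad r_0:=\max\{0,\log_2\nu\}. \label{eq:kr}
\end{align}

Since $\nu\leq2k$, no update occurs after the first $O(\log(2+k))$ phases. All later phases end by rule (i). Indeed, a violator forces $\xi>0$, by \eqref{eq:progress} with small $t$. Rule (ii) could then apply only finitely often before an update occurred. So the later phases need no description, and every scale receives a valid center.

\emph{4) Counting for (a).}
Let $F(u)=u\log(e+eN/u)$, which is increasing. The number of multisets of at most $u$ states is $\binom{N+\lfloor u\rfloor}{N}\leq e^{F(u)}$. Moreover, $F(\theta u)\leq\theta(1+\log(1/\theta))F(u)$ for $\theta\in(0,1]$. Hence \eqref{eq:kr} gives $\sum_rF(k_r)=O(F(k))$. Adding the initial pair and the ending bits, Lemma~\ref{lem:cover} yields
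\begin{align}
\log M_\alpha(P)=O(\log N+F(k)).
\end{align}
For $N\geq4K$, this proves \eqref{eq:upper}.

\emph{5) Counting for (b).}
The bound $N\log N$ follows from Theorem~\ref{thm:factorial}. For the other bound, let
\begin{align}
r_1=\lceil r_0+\log_2(1+k/N)\rceil.
\end{align}
Keep the initialization, but start the procedure in phase $r_1$ from $(P_{h_0},2^{r_1}\sigma_0)$. The invariant holds there, and $k_r\leq480N2^{-(r-r_1)}$ for $r\geq r_1$. As above, these phases have $e^{O(N)}$ descriptions. They settle all $\tau>2^{r_1-1}\sigma_0$.

It remains to treat $\sigma_0/2<\tau\leq2^{r_1-1}\sigma_0$. Let $\tau_i=\alpha^{-i}\sigma_0/2$ and $I=\lceil r_1/\log_2(1/\alpha)\rceil$. Add the nested sets $\cH_{\tau_1}(Q),\ldots,\cH_{\tau_I}(Q)$ to the description. There are at most $(I+1)^N$ possibilities. For $\tau\in(\tau_{i-1},\tau_i]$, the set $\cH_\tau(Q)$ lies in the $i$th described set, whose Chernoff information is at most $\tau_i<\tau/\alpha$. So \eqref{eq:cell} holds for all $\tau$.

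Finally, $I=O_\alpha(\log(16+L/N))$. Including the initial pair, we obtain
\begin{align}
\log M_\alpha(P)=O_\alpha\left(N\log\log(16+L/N)\right).
\end{align}
\end{IEEEproof}

\subsection{The Truncation Constant}
The last proof combines Maurey's sampling argument \cite{pisier} with a third-derivative bound of the type used by Bach \cite{bach}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:jung}]
We work on the common support of the $P_h$. Let $s$ attain the infimum in \eqref{eq:chernoff}, and write $C=C(T)$. Then $q=e^C\prod_{h\in T}p_h^{s(h)}$ is a probability density. Define $u_h$ by $p_h=e^{-C}qe^{u_h}$, and put
\begin{align}
\Lambda_x(t)=\log\sum_{h\in T}s(h)e^{tu_h(x)}.
\end{align}
For almost every $x$, this is the cumulant generating function of a mean-zero variable whose range has length at most $L$. Hence $\Lambda_x'''\geq-L\Lambda_x''$, so $\Lambda_x''(t)e^{Lt}$ is nondecreasing.

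The second derivative of $t\mapsto\psi(Lt)$ is $L^2e^{-Lt}$. Both this function and $\Lambda_x$ vanish at $0$ together with their first derivatives. Applying the monotone form of l'H\^opital's rule twice shows that $\Lambda_x(t)/\psi(Lt)$ is nondecreasing for $t>0$. Thus
\begin{align}
m\Lambda_x(1/m)\leq\theta\Lambda_x(1),\qquad\theta:=1-\gamma_L(m)\in(0,1].
\end{align}

Draw $h_1,\ldots,h_m$ independently from $s$. Since $\int qe^{\Lambda_x(1)}d\mu=e^C$, Jensen's inequality gives
\begin{align}
\mathbb{E}\int\prod_{i=1}^mp_{h_i}^{1/m}\,d\mu&=e^{-C}\int q\,e^{m\Lambda_x(1/m)}\,d\mu\nonumber\\
&\leq e^{-C}e^{\theta C}=e^{-\gamma_L(m)C}.
\end{align}
For some outcome, $U=\{h_1,\ldots,h_m\}$ therefore satisfies $C(U)\geq\gamma_L(m)C$.

For sharpness, take the family \eqref{eq:example} and $T=\cH$. By \eqref{eq:gamma} and \eqref{eq:Cm}, $C_m/C_N\to\gamma_L(m)$ as $N\to\infty$.
\end{IEEEproof}

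\section{Conclusion}
We studied how much of the data must be kept to retain the regret exponents of all finite decision problems on a given family of distributions. The $N!$ values of the likelihood ranking are necessary in the worst case, even for an arbitrarily small fixed fraction of the exponents. For log-likelihood ratios bounded by $L$, we found the order of the worst-case number of bits for every fixed fraction below one. We also found the sharp constant for truncating the multivariate Chernoff information of such families.

The dependence on $\alpha$ remains undetermined when $N<\max\{4,1/\alpha\}K$. In particular, for fixed $L$ and $\alpha=1$, our results place the worst-case number of bits only between the orders $N$ and $N\log N$. It would also be of interest to find the exact growth rate of $B(N,L,\alpha)$ relative to $\log N$ for fixed $L$ and $\alpha<1$.

\end{document}
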